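# On the Size of Inflated MAP Programs for the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-partition function can be approximated by one MAP program in which every variable is copied and every copy is perturbed. We study how many copies this requires, allowing any scheme for sharing them. For Markov chains on $n$ binary variables the answer is $n^{\Theta(\log n)}$, even with arbitrary unary perturbations and additive error $n^{0.99}$. For attractive grids with independent Gumbel perturbations it is $\exp(n^{\Theta(1)})$. The governing parameter is the tree-depth of the graph.

## 1. Introduction

In many graphical models it is much easier to find the best assignment than to sum over all assignments. Attractive spin models are the standard example, since a graph cut solves the maximum a-posteriori (MAP) problem. It is therefore useful to know whether a MAP solver can also do the summation.

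Hazan and Jaakkola (2012) expressed the log-partition function as an alternation of maximizations and expectations over unary Gumbel perturbations. Replacing the expectations by samples gives one MAP program over copies of the original variables. This program is accurate and is still a graph cut, but it is exponentially large. In their Section 4.2 they reduce the size by sharing copies and reusing perturbations, and they report good accuracy on grids. Theirs is one of many possible sharing schemes, and one may hope that some scheme is both small and accurate.

We show that no scheme is. On a chain, the best number of copies for error $\delta$ per variable is $\exp(\Theta(\log^2(1/\delta)))$. The lower bound allows copies with unequal weights, any rule for combining them, and unary perturbations that are dependent, non-Gumbel or deterministic. With independent Gumbel perturbations the bound holds already for attractive models, and on grids it rises to $\exp(\delta^{-\Theta(1)})$. If in addition all copies have equal weight, the error is linear in $n$ however many copies are used.

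The reason is a failure of smoothness. The log-partition function is analytic in a coupling $J$. When two copies each carry a noticeable share of the other's interaction, the MAP value, integrated over the local fields, acquires a term of order $|J|^3$. We prove that these terms all have the same sign, so no choice of perturbations can cancel them. An accurate program must therefore branch across every edge, and the branching accumulates.

We first define inflated programs and prove the inequality for two variables. We then bound the number of copies from above and below in terms of tree-depth, and finally apply the bounds to chains and grids.

## 2. Background

Let $G$ be a graph on $\{1,\dots,n\}$. A model on $G$ is a potential

$$\phi(y)=\theta_0+\sum_i\theta_iy_i+\sum_{\{i,i'\}\in E(G)}\theta_{ii'}y_iy_{i'},\qquad y\in\{-1,1\}^n,$$

with partition function $Z(\phi)=\sum_y e^{\phi(y)}$. It is *attractive* if all $\theta_{ii'}\ge0$.

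An *inflation with $m$ copies* consists of a distribution $\mu$ over tuples $j=(j_1,\dots,j_n)\in[m]^n$ and perturbations $\gamma_{i,k}(\pm1)$ for $k\in[m]$. Its value is

$$M(\phi)=\max_{\{y_{i,k}\}}\ \sum_j\mu(j)\Big[\phi(y_{1,j_1},\dots,y_{n,j_n})+\sum_i\gamma_{i,j_i}(y_{i,j_i})\Big].\tag{1}$$

The pair $(\mu,\gamma)$ may be random, with any joint law under which $\gamma_{i,j_i}(\pm1)$ is integrable. This law may depend on $G$ and on the desired accuracy, but not on $\phi$. We write $\langle\cdot\rangle$ for the average over $j\sim\mu$ with $(\mu,\gamma)$ fixed, and $E$ for the average over everything.

In a *Gumbel inflation* the $\gamma_{i,k}(y)$ are, given $\mu$, independent standard Gumbel variables shifted to mean zero. They have variance $\pi^2/6$ and satisfy

$$E\max_y\{f(y)+\gamma_{i,k}(y)\}=\log\sum_ye^{f(y)}\tag{2}$$

for every $f$ (Hazan & Jaakkola, 2012, Lemma 1).

This definition covers three constructions of Hazan and Jaakkola. Their unary upper bound is the case $m=1$. Their final approximation in Section 4.2 has $\mu$ uniform on $[m]^n$, and it is a Gumbel inflation when the perturbations are averaged over copies as in (Hazan et al., 2019). Sampling their Theorem 1 without reuse gives a $\mu$ in which $j_i$ determines $j_1,\dots,j_{i-1}$. Program (1) is a graph cut whenever $\phi$ is attractive. After flipping variables, it is also a graph cut for every model on a tree.

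The *error* of an inflation is $\sup_\phi|EM(\phi)-\log Z(\phi)|$ over all models on $G$. The *attractive error* is the supremum over attractive models. This is a bias, so averaging independent runs does not reduce it. We study two quantities:

- $m(G,\Delta)$ is the least number of copies in an inflation with error at most $\Delta$.
- $m^+(G,\Delta)$ is the least number of copies in a Gumbel inflation with attractive error at most $\Delta$.

The *tree-depth* $\mathrm{td}(G)$ is $1$ for a single vertex, $1+\min_v\mathrm{td}(G-v)$ for a larger connected graph, and the maximum over components otherwise. Equivalently, it is the least number of levels in a rooted forest on the vertices in which every edge of $G$ joins an ancestor to a descendant. A path on $k$ vertices has tree-depth $\lceil\log_2(k+1)\rceil$ (Nešetřil & Ossona de Mendez, 2006).

## 3. Inflations of Two Variables

All our lower bounds rest on one deterministic inequality. Let $A$ and $B$ be finitely valued with joint law $\mu$. They index the copies of two variables. Let $X=X(A)$ and $Y=Y(B)$ be the perturbations, and put

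$$V(h_1,h_2,J)=\max_{s,t}\big\langle (X+h_1)s(A)+(Y+h_2)t(B)+Js(A)t(B)\big\rangle,\tag{3}$$

where $s,t$ range over $\pm1$-valued functions. The quantity

$$\kappa=\big\langle\mu(A|B)\,\mu(B|A)\big\rangle$$

measures how much two interacting copies matter to each other. It equals $1$ when each variable has one copy. It equals $1/b$ when one copy interacts with $b$ equally weighted copies of the other variable.

**Lemma 1.** *Suppose $|X|,|Y|\le R$ and let $L=3R+4$. Define*

$$\Psi(J)=\iint_{[-L,L]^2}V(h_1,h_2,J)\,dh_1dh_2,\qquad D(J)=\Psi(J)+\Psi(-J)-2\Psi(0).$$

*There is a number $\beta$ such that for all $0<J\le1$,*

$$2\beta J^2-32J^3\ \le\ D(J)\ \le\ 2\beta J^2-\tfrac83\kappa J^3 .$$

**Proof:** Put $x_1=X+h_1$, $x_2=Y+h_2$, $s_0=\operatorname{sgn}x_1$ and $t_0=\operatorname{sgn}x_2$. Let $Y'$ be obtained by redrawing $B$ given $A$, and $X'$ by redrawing $A$ given $B$. Define

$$\alpha=\iint\langle s_0t_0\rangle,\qquad g=\langle|X-X'|\rangle+\langle|Y-Y'|\rangle,\qquad\beta=4L-2g.$$

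We use the function $\rho(x,c)=|x+c|-|x|-c\operatorname{sgn}x$. It vanishes for $|x|>|c|$, and

$$\int\rho(x,c)\,dx=c^2,\qquad\int x\rho(x,c)\,dx=-c^3/3.\tag{4}$$

We also use that, for $a,a'\in[-L,L]$,

$$\int_{-L}^L\operatorname{sgn}(h-a)\operatorname{sgn}(h-a')\,dh=2L-2|a-a'|.\tag{5}$$

*A feasible labeling.* Let $\bar t=\langle t_0|A\rangle$ and $\bar s=\langle s_0|B\rangle$. Choose $s=\operatorname{sgn}(x_1+J\bar t)$ and $t=\operatorname{sgn}(x_2+J\bar s)$. In the identity $st=st_0+s_0t-s_0t_0+(s-s_0)(t-t_0)$, the last term vanishes unless $|x_1|,|x_2|\le J$. Hence

$$V\ge\big\langle|x_1|+|x_2|+Js_0t_0+\rho(x_1,J\bar t)+\rho(x_2,J\bar s)-4J\,\mathbf 1[|x_1|,|x_2|\le J]\big\rangle.$$

Since $\bar t$ does not depend on $h_1$, nor $\bar s$ on $h_2$, equations (4) and (5) give

$$\Psi(J)\ge\Psi(0)+\alpha J+\beta J^2-16J^3.\tag{6}$$

*A dual solution.* Order the values of $A$ by increasing $X$ and those of $B$ by increasing $Y$, breaking ties arbitrarily. Define the conditional ranks

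$$u_0(a,b)=\mu(B<b|a)-\mu(B>b|a),\qquad v_0(a,b)=\mu(A<a|b)-\mu(A>a|b).$$

Then $\langle|Y-Y'|\rangle=2\langle Yu_0\rangle$ and $\langle|X-X'|\rangle=2\langle Xv_0\rangle$. Let $\xi$ be independent and uniform on $[-1,1]$, and include it in $\langle\cdot\rangle$. Set

$$u=-u_0+\xi\mu(B|A),\qquad v=v_0+\xi\mu(A|B),\qquad z=u+v.$$

Given $A$, the variable $u$ is uniform on $[-1,1]$, and so is $v$ given $B$. Because both use the same $\xi$,

$$\langle z^2\rangle=\tfrac23-2\langle u_0v_0\rangle+\tfrac23\kappa.\tag{7}$$

Let $\tau=X-Y+Jz$ and $\lambda=\operatorname{sgn}(h_2-h_1-\tau)=\operatorname{sgn}(x_2-x_1-Jz)$. All signs $s,t$ satisfy $st\le1+\lambda(s-t)$. Substituting this in (3) and maximizing over $s$ and $t$ separately gives

$$V\le\big\langle|x_1|+|x_2|+J[1+\lambda(s_0-t_0)]+\rho(x_1,J\langle\lambda|A\rangle)+\rho(x_2,-J\langle\lambda|B\rangle)\big\rangle.\tag{8}$$

*Integrating the dual bound.* For fixed $A,B,\xi$, the bracket $1+\lambda(s_0-t_0)$ equals $s_0t_0$ except on one triangle, where it is larger by $4$. For $z<0$ this triangle is $\{x_1>0>x_2,\ x_1-x_2<-Jz\}$, and for $z>0$ it is $\{x_2>0>x_1,\ x_2-x_1<Jz\}$. It lies in the square of integration and has area $J^2z^2/2$. This term therefore contributes $\alpha J+2J^3\langle z^2\rangle$.

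Next fix $A$ and write $\langle\lambda|A\rangle=\ell(h_2-h_1)$. We have $\ell(d)=\operatorname{sgn}d$ for $|d|>2R+2$. Change variables to $x=x_1$ and $d=h_2-h_1$. Only $|x|\le J$ matters, and $d$ ranges over $[-L,L]$ shifted by $X-x$. The function $\ell$ is constant within distance $R+1$ of each endpoint $\pm L$. So the first $\rho$ term in (8) integrates to

$$\int\!dx\,\Big[\int_{-L}^L\rho(x,J\ell(d))\,dd+(X-x)\big(\rho(x,J)-\rho(x,-J)\big)\Big]=J^2\int_{-L}^L\ell^2+\tfrac23J^3.$$

By (5), the average of $\int_{-L}^L\ell^2$ is $2L-2\langle|\tau-\tau'|\rangle$, where $(\tau',u')$ is obtained by redrawing $(B,\xi)$ given $A$. Since $u$ is uniform given $A$,

$$\langle|\tau-\tau'|\rangle\ge\langle(\tau-\tau')\operatorname{sgn}(u-u')\rangle=2\langle\tau u\rangle.$$

The second $\rho$ term is handled in the same way, with $B$ and $v$ in place of $A$ and $u$. Together the two terms contribute at most $4LJ^2+\frac43J^3-4J^2\langle\tau z\rangle$. As $\langle Xu\rangle=\langle Yv\rangle=0$, we have $\langle\tau z\rangle=g/2+J\langle z^2\rangle$. Collecting terms and using (7),

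$$\Psi(J)\le\Psi(0)+\alpha J+\beta J^2+\big(4\langle u_0v_0\rangle-\tfrac43\kappa\big)J^3.\tag{9}$$

*Reversing the coupling.* The value $\Psi(-J)$ equals $\Psi(J)$ for the problem with $-Y$ in place of $Y$. Use the reversed order of $B$ for that problem. Then $\alpha$ and $u_0$ change sign, while $\beta$, $v_0$ and $\kappa$ are unchanged. Adding the two versions of (6), and the two versions of (9), proves the lemma. □

The constant $8/3$ is sharp. For one copy of each variable and $X=Y=0$, direct integration gives $\Psi(J)=\Psi(0)+4LJ^2-\frac43|J|^3$ for $|J|\le 1$.

## 4. The Number of Copies

### 4.1. Upper Bounds

We start with the construction against which the lower bounds are measured. It samples the alternating formula of Hazan and Jaakkola along a forest of least depth.

**Theorem 1.** *Let $b\ge2$ be an integer.*

*(a) There is a Gumbel inflation with $b^{\mathrm{td}(G)-1}$ copies such that $0\le EM(\phi)-\log Z(\phi)\le2n/(b-1)$ for every model. In particular, $m(G,\Delta)$ and $m^+(G,\Delta)$ are at most $(2+2n/\Delta)^{\mathrm{td}(G)-1}$.*

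*(b) Let $W$ be a set of vertices such that every component of $G-W$ has tree-depth at most $d$ and at most $r$ neighbors in $W$. There is a Gumbel inflation with $2^rb^{d+1}$ copies and error at most $|W|\log2+6n/b$.*

**Proof:** (a) Fix a forest attaining the tree-depth. Draw $a_1,a_2,\dots$ independently and uniformly from $[b]$. A vertex with $t$ proper ancestors uses the copy indexed by $(a_1,\dots,a_t)$. Take $\theta_0=0$, and let $\phi_v$ collect the field of $v$ and its couplings to ancestors. For labels $x$ of the proper ancestors, with $c$ ranging over the children of $v$, define

$$F_v(x)=\log\sum_y\exp\Big\{\phi_v(x,y)+\sum_cF_c(x,y)\Big\},$$

$$\hat F_{v,a}(x)=\max_y\Big\{\phi_v(x,y)+\gamma_{v,a}(y)+\sum_c\frac1b\sum_{a'=1}^b\hat F_{c,(a,a')}(x,y)\Big\}.$$

Summing over the roots gives $\log Z$ and $M$ respectively.

Let $N_v=\sum_ib^{-\mathrm{dist}(i,v)}$, summed over the subtree of $v$, with distances taken in the forest. A descendant at distance $t$ supplies $2b^t$ perturbations to $\hat F_{v,a}(x)$, each with Lipschitz constant $b^{-t}$. The Efron–Stein inequality gives $\operatorname{Var}\hat F_{v,a}(x)\le\frac{\pi^2}3N_v$. Let $\zeta(y)$ be the double sum in $\hat F_{v,a}$ minus its mean. Its terms are independent, so $E\zeta(y)^2\le\frac{\pi^2}3(N_v-1)$.

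By (2), averaging over $\gamma_{v,a}$ turns the maximum into a log-sum-exp. This function exceeds its linearization at $\zeta=0$ by an amount between $0$ and $(\zeta(1)-\zeta(-1))^2/8$. It is also monotone and commutes with adding a constant. By induction, the bias at $v$ is nonnegative and at most $\frac{\pi^2}6(N_v-1)$ plus the sum of the children's largest biases. Finally, $\sum_v(N_v-1)\le n/(b-1)$.

(b) Give each vertex of $W$ one copy. On each component $K$ of $G-W$, average $2^rb^2$ independent replicas of construction (a), selected by one more uniform index. For fixed $y_W$, which acts as a field on $K$, the contribution of $K$ has bias at most $2|K|/(b-1)$ and variance at most $\frac{\pi^2}3|K|/(2^rb^2)$. It depends on at most $2^r$ label patterns, so its largest deviation from the mean has expectation at most $2|K|/b$.

Let $Z(y_W)$ be the partition function with $y_W$ fixed. We have shown that $EM$ is within $6n/b$ of

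$$E\max_{y_W}\Big\{\log Z(y_W)+\sum_{i\in W}\gamma_{i,1}(y_i)\Big\}.$$

This quantity and $\log Z$ each exceed $\max_{y_W}\log Z(y_W)$ by an amount in $[0,|W|\log2]$. □

### 4.2. Lower Bounds for Arbitrary Perturbations

We reduce a general inflation to two variables in two steps. Strong fields isolate a block of vertices, and strong couplings merge connected sets within that block.

Write $\gamma_{i,k}(y)=b_{i,k}+X_{i,k}y$ and $X_i=X_{i,j_i}$. For a model $\psi$ on the induced graph $G[S]$, let

$$M_S(\psi)=\max\Big\langle\psi\big((y_{i,j_i})_{i\in S}\big)+\sum_{i\in S}X_iy_{i,j_i}\Big\rangle.$$

Let $\epsilon(U)$ be the supremum of $|EM_S(\psi)-\log Z(\psi)|$ over $S\subseteq U$ and all such $\psi$. Let $\epsilon^+(U)$ be the supremum over attractive $\psi$.

**Lemma 2.** *If an inflation has error at most $\Delta$ and $U_1,U_2,\dots$ are disjoint, then $\sum_l\epsilon(U_l)\le2\Delta$. The same holds for the attractive error and $\epsilon^+$.*

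**Proof:** Choose models $\psi_l$ on $S_l\subseteq U_l$, with signed errors $e_l$. For a set $I$ of indices, take the model $\sum_{l\in I}\psi_l$ and add $K(\sigma y_i-1)$ for each remaining vertex, where $\sigma=\pm1$. Both (1) and $\log Z$ split into the corresponding sums. As $K\to\infty$, the signed error tends to

$$\sum_iEb_{i,j_i}+\sum_{l\in I}e_l+\sigma\sum_{i\text{ remaining}}EX_i.$$

Averaging over $\sigma$ shows that the first two sums add to a number in $[-\Delta,\Delta]$. Apply this to $I=\{l:e_l>0\}$ and to its complement, and subtract. □

For a nonempty set $S$ of vertices, join two tuples in the support of $\mu$ if they agree in some coordinate of $S$. Call the connected components *$S$-cells*. Let $C_S$ be the cell containing the random tuple $j$, and put

$$w_S=\mu(C_S),\qquad X_S=\Big\langle\sum_{i\in S}X_i\,\Big|\,C_S\Big\rangle.$$

Cells grow with $S$. For a single vertex, $w_i$ is the weight of the copy $j_i$.

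Suppose $S$ is connected in $G$. Put $K(y_iy_{i'}-1)$ on its edges and let $K\to\infty$. The labelings that survive are exactly those giving one label to each $S$-cell. Dominated convergence gives, for connected $S\subseteq U$ and $\epsilon=\epsilon(U)$,

$$\big|E|X_S+h|-\log(2\cosh h)\big|\le\epsilon\quad\text{for all }h.\tag{10}$$

Call $S,T$ *adjacent* if they are disjoint, each is connected, and an edge joins them. Merging each of them and putting coupling $J$ on one joining edge produces the program (3), with $(A,B,X,Y)=(C_S,C_T,X_S,X_T)$. Thus for adjacent $S,T\subseteq U$,

$$\Big|EV(h_1,h_2,J)-\log\sum_{s,t=\pm1}e^{h_1s+h_2t+Jst}\Big|\le\epsilon\quad\text{for all }h_1,h_2,J.\tag{11}$$

We say that $U$ is *$\epsilon$-accurate* if (10) and (11) hold for all such sets in $U$. Every $U$ is $\epsilon(U)$-accurate. In a Gumbel inflation it is also $\epsilon^+(U)$-accurate: negating $X_{i,k}$ for all $i\in T$ preserves the law of $(\mu,X)$, so the case $J<0$ of (11) follows from the case $J>0$.

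**Lemma 3.** *There is an absolute constant $C$ such that, if $U$ is $\epsilon$-accurate and $S,T\subseteq U$ are adjacent, then*

$$E\Big[\Big(\frac{w_Sw_T}{w_{S\cup T}^2}\Big)^{1/3}\Big]\le\eta(\epsilon):=C\epsilon^{1/19}.$$

**Proof:** The left side is at most $1$, so we may assume $0<\epsilon<1/e$. Let $R=\log(1/\epsilon)$. Averaging (10) over $h=\pm R$ gives $E(|X_S|-R)_+\le\epsilon+e^{-2R}\le2\epsilon$, and likewise for $X_T$. Clip both variables to $[-R,R]$. Then (11) still holds with $5\epsilon$.

Lemma 1 now applies to each realization of $(\mu,\gamma)$. Eliminating $\beta$ between the scales $0<J_0\le J\le1$ gives

$$\tfrac83\kappa J\le\frac{D(J_0)}{J_0^2}-\frac{D(J)}{J^2}+32J_0.$$

The fourth $J$-derivative of the logarithm in (11) is the fourth cumulant of a $\pm1$ variable, so it is bounded by an absolute constant. Taylor's theorem gives $ED(J)=\beta_*J^2+O(L^2J^4+L^2\epsilon)$, with $\beta_*$ independent of $J$. Therefore

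$$E\kappa=O\Big(\frac{J_0}J+L^2J+\frac{L^2\epsilon}{J_0^2J}\Big).$$

Taking $J=\epsilon^{1/6}$ and $J_0=\epsilon^{1/3}$ yields $E\kappa=O(\epsilon^{1/6}\log^2(1/\epsilon))$.

Write $w=\mu(C_S\cap C_T)$ and factor

$$\frac{w_Sw_T}{w_{S\cup T}^2}=\frac{w^2}{w_Sw_T}\cdot Q^2,\qquad Q=\frac{w_Sw_T}{w\,w_{S\cup T}}.$$

The first factor has average $\kappa$. Summing over $(S\cup T)$-cells $K$, and over the $S$-cells $a$ and $T$-cells $b$ inside each, gives $\langle Q\rangle\le\sum_K\sum_{a,b}\mu(a)\mu(b)/\mu(K)=1$. By Hölder's inequality the required expectation is at most $(E\kappa)^{1/3}(EQ)^{2/3}=O(\epsilon^{1/19})$. □

So whenever a connected set is split into two connected parts, one part has much smaller cells than the whole. On a tree we can repeat the split $\mathrm{td}(G)-1$ times.

**Theorem 2.** *If an inflation with $m$ copies has an $\epsilon$-accurate set that induces a tree of tree-depth $d$, then*

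$$\log m\ge\tfrac32(d-1)\log\frac1{\eta(\epsilon)}.\tag{12}$$

*Consequently, for an absolute constant $c>0$ and every tree $G$, both $m(G,\Delta)$ and $m^+(G,\Delta)$ are at least $(c/\Delta)^{(\mathrm{td}(G)-1)/13}$.*

**Proof:** Assume $\eta=\eta(\epsilon)<1$ and let $H(S)=-E\log w_S$. Then $0\le H(S)\le\log m$, because the $S$-cells form a partition into at most $m$ parts. Lemma 3 and Jensen's inequality give, for adjacent $S,T$,

$$H(S)+H(T)\ge2H(S\cup T)+3\log(1/\eta).\tag{13}$$

A tree of tree-depth at least $d\ge2$ has an edge whose two sides both have tree-depth at least $d-1$. Otherwise, orient every edge away from a side of tree-depth at most $d-2$. The orientation has a sink, and deleting it shows that the tree-depth is at most $d-1$.

Split at such an edge and keep the side with larger $H$. By (13), $H$ increases by at least $\frac32\log(1/\eta)$. Doing this $d-1$ times proves (12).

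For the last claim, the whole vertex set is $2\Delta$-accurate by Lemma 2, and $3/38>1/13$. □

Together with Theorem 1, this shows that every tree needs $\Delta^{-\Theta(\mathrm{td}(G)-1)}$ copies when $\Delta\le\min(1/n,c^2)$, with absolute constants in the exponent.

### 4.3. Lower Bounds for Gumbel Perturbations

Independent perturbations average out inside a cell, while (10) requires $X_S$ to fluctuate as much as a single perturbation. Combined with Lemma 3, this forces one copy to fill almost the whole cell.

For $|S|\ge2$, let $r_S$ be the second largest of the weights $(w_i)_{i\in S}$ divided by the largest. Ties give $r_S=1$.

**Lemma 4.** *The constant $C$ in Lemma 3 can be chosen so that the following holds. In a Gumbel inflation, every connected subset $S$ of an $\epsilon$-accurate set, with $|S|\ge2$, satisfies $Er_S\le2|S|\,\eta(\epsilon)$.*

**Proof:** Again we may assume $0<\epsilon<1/e$. Let $p_i=w_i/w_S\le1$. Given $\mu$, the $X_{i,k}$ are independent and centered, with variance $\pi^2/12$. On an $S$-cell $K$, the variable $X_S$ is the sum of $X_{i,k}\,\mu(j_i=k)/\mu(K)$ over the copies of vertices of $S$ that occur in $K$. Hence

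$$EX_S^2=\frac{\pi^2}{12}\,E\sum_{i\in S}p_i.$$

For all real $x$ we have $x^2\ge\int_{-R}^R(|x+h|-|h|)\,dh$. So (10) gives

$$EX_S^2\ge\int_{-R}^R\log(1+e^{-2|h|})\,dh-2R\epsilon\ge\frac{\pi^2}{12}-e^{-2R}-2R\epsilon.$$

With $R=\log(1/\epsilon)$ and $C$ large enough, we obtain $E\sum_ip_i\ge1-\eta$.

Fix a spanning tree of $S$. Each of its edges $e$ splits $S$ into adjacent sets $S_e,T_e$. Let $i^*$ maximize $p_i$, and root the tree at $i^*$. If $e$ is the parent edge of $i\ne i^*$, then

$$p_i\le(p_ip_{i^*})^{1/2}\le\big(w_{S_e}w_{T_e}/w_S^2\big)^{1/3}.$$

Each edge is used exactly once, whichever vertex is the root. Lemma 3 therefore gives $E\sum_{i\ne i^*}p_i\le(|S|-1)\eta$, and hence $E(1-p_{i^*})\le|S|\eta$. The result follows from $r_S\le(1-p_{i^*})+\max_{i\ne i^*}p_i$. □

**Corollary 1.** *Suppose that in a Gumbel inflation every $j_i$ is uniform on $[m]$ under $\mu$. If $G$ has a matching with $\nu$ edges, the attractive error is at least $c\nu$, for an absolute constant $c>0$ and every $m$.*

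**Proof:** Every edge $S$ has $r_S=1$, so $\eta(\epsilon^+(S))\ge1/4$ by Lemma 4. Apply Lemma 2 to the matching. □

In particular, the product scheme of Hazan and Jaakkola has worst-case error $\Omega(n)$ on attractive grids for every $m$. Unequal weights are necessary, and they must span as many scales as the tree-depth.

**Theorem 3.** *For every graph $G$ there is $c_G>0$ such that*

$$c_G\,\Delta^{-(\mathrm{td}(G)-1)/19}\ \le\ m^+(G,\Delta)\ \le\ (2+2n/\Delta)^{\mathrm{td}(G)-1}.$$

**Proof:** The upper bound is Theorem 1. For the lower bound, the vertex set is $2\Delta$-accurate by Lemma 2. Put $q=2^{n+3}n\,\eta(2\Delta)$. By Lemma 4, Markov's inequality and a union bound, with probability at least $3/4$ every connected $S$ with $|S|\ge2$ has $r_S\le q$. Also

$$P(w_i<x)\le mx,\tag{14}$$

so with probability at least $3/4$ all $w_i\ge1/(4nm)$. Fix an outcome with both properties.

Start with a component of largest tree-depth. Delete its heaviest vertex and pass to a remaining piece of largest tree-depth. Each step lowers the tree-depth by at most one and multiplies the largest weight by at most $q$. After $\mathrm{td}(G)-1$ steps we obtain $1/(4nm)\le q^{\mathrm{td}(G)-1}$. □

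## 5. Chains and Grids

We now let the graph grow and allow error $\delta$ per variable. In this section $\delta_0>0$ is a sufficiently small absolute constant, and all implied constants are absolute.

**Theorem 4.** *Let $G$ be the path on $n$ vertices and $1/n\le\delta\le\delta_0$. Then both $m(G,\delta n)$ and $m^+(G,\delta n)$ are $\exp(\Theta(\log^2(1/\delta)))$.*

**Proof:** The path contains at least $n/(2k)$ disjoint subpaths on $k=\lfloor\delta^{-1/2}\rfloor$ vertices. By Lemma 2, one of them is $4\sqrt\delta$-accurate. Its tree-depth is at least $\frac12\log_2(1/\delta)$, so (12) gives the lower bound.

For the upper bound, let $W$ consist of every $\lceil2/\delta\rceil$-th vertex. Apply Theorem 1(b) with $r=2$, $d=O(\log(1/\delta))$ and $b=\lceil12/\delta\rceil$. □

Thus every error between $1$ and $n^{0.99}$ costs $n^{\Theta(\log n)}$ copies.

Grids have much larger tree-depth. The union bound in Theorem 3 is too expensive at this accuracy, but polynomially many connected sets suffice.

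**Theorem 5.** *Let $G$ be the square grid on $n$ vertices and $1/n\le\delta\le\delta_0$. Then*

$$\exp\big(\Omega(\delta^{-1/40})\big)\ \le\ m^+(G,\delta n)\ \le\ \exp\big(O(\delta^{-1}\log(1/\delta))\big).$$

**Proof:** Let $k=2\lfloor c_0\delta^{-1/40}\rfloor$ for a small constant $c_0$. The grid contains at least $n/(4k^2)$ disjoint $k\times k$ blocks. By Lemma 2, one of them is $8k^2\delta$-accurate, and we work inside it. With $\eta=\eta(8k^2\delta)$, we choose $c_0$ so that

$$k^2\eta=C(8k^{40}\delta)^{1/19}\le1/384.$$

Consider the sets formed by two rows and one column, or by two columns and one row. There are at most $k^3$ of them. Each is connected and has at most $3k$ vertices. Call such a set $S$ *bad* if $r_S\ge1/2$. By Lemma 4 the expected number of bad sets is at most $12k^4\eta\le k^2/32$.

By Markov's inequality and (14), there is an outcome with fewer than $k^2/8$ bad sets in which all weights in the block are at least $1/(4k^2m)$. These weights lie in $q\le1+\log_2(4k^2m)$ dyadic intervals. We claim that $q>k/4$.

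Give each row and each column the largest weight it contains. Compare the $(k/2)$-th heaviest row with the $(k/2)$-th heaviest column. After possibly exchanging rows and columns, we find $k/2$ rows and $k/2$ columns such that each chosen row is at least as heavy as each chosen column.

If $q\le k/4$, at least $k/2-q\ge k/4$ pairs of chosen rows have their weights in a common dyadic interval. Such a pair, together with any chosen column, is bad: the larger row maximum is the largest weight in the set, and the other row contains a weight at least half as large. This gives $k^2/8$ bad sets, a contradiction. Hence $q>k/4$ and $m\ge2^{k/4}/(8k^2)$.

For the upper bound, let $W$ consist of every $l$-th row and column, where $l=\lceil4/\delta\rceil$. Each remaining component has at most $4l$ neighbors in $W$. Recursively deleting its middle row and column shows that its tree-depth is at most $4l$. Apply Theorem 1(b) with $b=\lceil12/\delta\rceil$. □

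The bounds also limit the accuracy of a single run. For a Gumbel inflation with deterministic $\mu$, the Efron–Stein inequality gives $\operatorname{Var}M(\phi)\le\pi^2n/3$. If $|M(\phi)-\log Z(\phi)|\le n^{0.99}$ with probability at least $1/2$ for each attractive model, then Chebyshev's inequality bounds the attractive error by $n^{0.99}+3\sqrt n$. Such an inflation needs $n^{\Omega(\log n)}$ copies on chains and $\exp(n^{\Omega(1)})$ on grids.

## 6. Related Work

Perturbed optimization was used for counting by Barvinok and Samorodnitsky (2007) and for sampling by Papandreou and Yuille (2011). The inflated programs studied here come from Hazan and Jaakkola (2012). Hazan, Maji and Jaakkola (2013) used expanded models to approximate marginals. That paper and Hazan et al. (2019) show that the product inflation, with enough copies, is a probabilistic lower bound on $\log Z$ up to a small error. Balog et al. (2017) obtain further bounds from other moments of the unary perturbed value. These works analyze particular constructions. We know of no earlier lower bound on size that holds for all ways of sharing copies.

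Theorem 1(a) is an instance of conditional sampling in multistage stochastic programming. Shapiro (2003; 2006) explains its role in consistency and bounds its sample size, and Reaiche (2016) proves a lower bound for that method on a class of examples. Our lower bounds do not assume a scenario tree or an order of stages. Program (1) is a team decision problem in the sense of Radner (1962), with an arbitrary information structure. Deleting a small separator, as in Theorem 1(b), is standard; see Jung and Shah (2006) for such decompositions applied to partition functions. Inequality (8) is weak duality between flows and cuts.

Tree-depth also determines the monotone formula size of homomorphism polynomials (Komarath, Pandey & Rahul, 2020), a result that recovers the separation of Snir (1980) for paths. Those proofs count monomials in exact computations, and they do not address approximation by perturbed maxima. Two combinatorial ideas that we use are known. The relation between tree-depth and unique maxima on connected sets is the vertex ranking characterization (Nešetřil & Ossona de Mendez, 2006). The edge splitting in Theorem 2 underlies the description of minimal trees of given tree-depth by Dvořák, Giannopoulou and Thilikos (2012).

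Weller and Jebara (2014) approximate the Bethe partition function of attractive models by one graph cut, whose size is polynomial when the couplings are polynomially bounded. On trees this approximates $Z$ itself. Their capacities are nonlinear functions of the couplings, so their program is not an inflation. Theorem 4 shows that the restriction to averaged copies of $\phi$ has a superpolynomial cost.

## 7. Discussion

Sampling the alternating formula along a shallow forest is close to the best possible use of copies. At high accuracy, sharing can improve the exponent by at most a constant factor. We proved this on all trees for arbitrary unary perturbations, and on all graphs for independent Gumbel perturbations. The hard models are simple: they consist of strong fields, strongly coupled clusters, and at most one weak edge per block. The bounds are worst-case, so they do not conflict with the accuracy observed on random spin glasses.

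Several questions remain. The exponent of $1/\delta$ for grids lies between $1/40$ and $1$. Our bound for arbitrary perturbations uses couplings of both signs, and on grids it gives only quasi-polynomial growth. We do not know whether dependent perturbations can beat Gumbel perturbations substantially there. Finally, pairwise perturbations smooth the singularity in Lemma 1, so inflations that use them would need a different argument.
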